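# Train Tracks with Hardness Gaps: Random Track Is an Optimal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A train car with $n$ wheels stays up as long as one of its wheels rests on a pillar. Every such car needs about $\ell/n$ pillars to travel a long distance $\ell$, and a random track with a few repairs supports it using $(1+\ln n)\ell/n$. Can a cleverer algorithm, which studies the wheels first, get closer to the best track for the car at hand?

We show that it cannot. For every $\varepsilon>0$, it is NEXP-hard, under randomized quasipolynomial-time reductions, to distinguish cars that need at most $(1+\varepsilon)/n$ pillars per foot from cars that need at least $(1-\varepsilon)(\ln n)/n$. It follows, with no complexity assumption, that no deterministic polynomial-time algorithm approximates the covering density of a set of $n$ integers, given in binary, within a factor of $(1-\varepsilon)\ln n$. Unless $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$, the same barrier applies to track-building algorithms that run in time polynomial in $\ell$.

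The proof combines a proof system whose verifier is almost entirely described by subspaces, a two-player game played on tiles, and the probabilistic method.

---

**A Second Opinion.** Suppose you own a train car with wheels at an $n$-element set of positions $C\subseteq\{1,\dots,f\}$. A contractor offers to build your track by Kuszmaul's method [17]: install each pillar with probability $(\ln n)/n$, and then patch every spot where the car would fall. The bill comes to $(1+\ln n)/n$ pillars per foot.

Some cars really are that costly. Others, such as those with evenly spaced wheels, need only $1/n$. Before paying, you would like to know which kind you own.

A set $T\subseteq\mathbb Z$ ***supports*** $C$ if it meets $C+a$ for every integer $a$. Let $\tau(C)$ be the infimum of the densities of periodic supporting sets. This is also the least density of a covering of $\mathbb Z$ by translates of $C$.

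Finite tracks cost essentially the same. Let $\mathrm{OPT}(C,\ell)$ be the size of the smallest $T\subseteq\{1,\dots,\ell\}$ meeting $C+a$ for all $0\le a\le \ell-f$. By repeating a finite track, and by cutting a random window from a periodic one, we get
$$(\ell-f+1)\,\tau(C)\le \mathrm{OPT}(C,\ell)\le \ell\,\tau(C).\tag{1}$$
The ***cost*** of the car is $\kappa(C)=n\tau(C)$. Counting and the contractor's method show that
$$1\le\kappa(C)\le 1+\ln n.$$

**The Main Result: The Best Cars Look Like the Worst.** Fix $\varepsilon\in(0,1)$. Call a car ***cheap*** if $\kappa(C)\le1+\varepsilon$, and ***expensive*** if $\kappa(C)\ge(1-\varepsilon)\ln n$. We always take $n$ to be large in terms of $\varepsilon$.

A ***reduction*** from a language is a randomized algorithm that turns strings of length $m$ into cars, with wheel positions written in binary. Members of the language must always become cheap cars. Non-members must become expensive cars with probability at least $3/4$.

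**Main Theorem.** *For every fixed $\varepsilon\in(0,1)$:*

*(a) Every language in NP has a reduction running in time $m^{O(1)}$.*

*(b) Every language in NEXP has a reduction running in time $2^{(\log m)^{O(1)}}$.*

*(c) Every language in NEXP has a reduction whose running time and car length $f$ are both at most $2^{m^{O(1)}}$.*

By (1), telling cheap from expensive is itself in NEXP, since one can guess a track of length $O(f)$. So the theorem determines both the approximation threshold and the complexity of crossing it.

**Earlier Work.** The logarithmic upper bound goes back to Lorentz [18] and Newman [20]. Probabilistic constructions of cars with logarithmic cost appear in [20, 7, 17]. Building a track is a special case of Set Cover, for which Feige [11] and Dinur and Steurer [10], following Lund and Yannakakis [19], proved that $\ln n$ is the approximation threshold.

Bollobás, Janson and Riordan [7, Remark 4.4] record, and leave unanswered, the question of whether the probabilistic lower bound for translates is connected to Feige's theorem. Our theorem gives such a connection: Feige's threshold survives when all of the sets are translates of one set of integers.

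We know of no earlier inapproximability result for $\tau(C)$. The closest results we know are the hardness of clique and coloring in circulant graphs [8], the logarithmic threshold for domatic number [12], and the NEXP-hardness of translation-invariant tiling problems on grids [15, 1]. In those grid problems the gap is a vanishing fraction of the volume.

**Paper Outline.** The difficulty is that a track must work at every offset, so no stretch of it can be reserved for a particular variable or clause. We deal with this by having each pillar encode everything that a verifier reads. The number of wheels is then exponential in a power of the size of the verifier, which must therefore be tiny.

Section 1 builds tiny verifiers. Section 2 turns a verifier into a translation-invariant game. Section 3 turns the game into a car, proving the Main Theorem. Section 4 derives three lower bounds for algorithms.

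## 1. Checking Proofs with Few Tables

A ***system*** consists of a space $\Gamma=\mathbb F_2^d$, a set of ***public*** coordinates, subspaces $H_1,H_2,\dots$ of $\Gamma$, and a Boolean circuit $\Phi$ of fan-in two. A ***strategy*** supplies, for each $i$, a ***table*** $g_i$ mapping $\Gamma$ to bit strings of a prescribed length. The table $g_i$ must ***ignore*** $H_i$, meaning that it is constant on the cosets of $H_i$.

A point $x$ is accepted if $\Phi$ outputs $1$ when given the public coordinates of $x$ and the entries $g_1(x),g_2(x),\dots$. The ***gap*** is the smallest fraction of points rejected under any strategy. The ***weight*** is the number of input bits and gates of $\Phi$. The weight does not count the subspaces, and our plan is to move the whole instance into them.

### 1.1 Two Systems for NEXP

We start from Oracle-3SAT, which is NEXP-complete [4]. An instance is a Boolean formula $\varphi$ of size $m$. It is satisfiable if some Boolean function $A$ makes $\varphi(x,A(b_1),A(b_2),A(b_3))$ true for every bit string $x=(z,b_1,b_2,b_3)$. Pad $z$ so that $x$ has $d_0=2^L=O(m)$ coordinates. Let $\hat\varphi$ be the usual arithmetization of $\neg\varphi$ over $\mathbb F_2$, which has degree $O(m)$.

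If $\varphi$ is satisfiable, extend $A$ multilinearly and put $A_c(x)=A(b_c)$. Polynomial division gives identities
$$\begin{aligned}
\hat\varphi(x,A_1,A_2,A_3)&=\textstyle\sum_i(x_i^2+x_i)E_i,\\
A_1^2+A_1&=\textstyle\sum_i(x_i^2+x_i)E'_i,\\
A_1+A_c&=\textstyle\sum_i(b_{1,i}+b_{c,i})E_{c,i}\qquad(c=2,3),
\end{aligned}\tag{2}$$
in which the $A$'s and $E$'s have total degree at most some $\Delta=m^{O(1)}$. Conversely, suppose polynomials satisfy (2) and each $A_c$ depends only on $b_c$. Then on Boolean inputs the $A_c$ all define the same Boolean function, and it satisfies $\varphi$.

Set $\theta=1/(100d_0)$. Let $\mathbb F$ be a field of characteristic two whose size $q$ is a sufficiently large polynomial in $m$. In both of our systems all coordinates are public, and they include a point $x\in\mathbb F^{d_0}$. Three tables hold the $A_c$, with $A_c$ depending only on $b_c$. A fourth holds the $E$'s and depends only on $x$. Call this list of $\mathbb F$-valued functions $\mathcal P_0$. The circuit checks (2) at $x$.

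Suppose that at most a $\theta$ fraction of points are rejected, and that
$$\text{each }P\in\mathcal P_0\text{ is }\theta\text{-close to a polynomial of degree at most }d_0\Delta.\tag{3}$$
These polynomials are unique, so the one for $A_c$ depends only on $b_c$. They satisfy (2) at more than half of all points, and hence identically by the Schwartz–Zippel lemma. So $\varphi$ is satisfiable. It remains to enforce (3), for which we use the following test.

**Theorem 1.1 (Friedl and Sudan [13, Theorem 7]).** *There is a constant $c$ such that the following holds whenever $|\mathbb F|\ge cD$. Let $P:\mathbb F^s\to\mathbb F$, and suppose that univariate polynomials $p_{x,h}$ of degree at most $D$ satisfy $\Pr_{x,h,t}[p_{x,h}(t)\ne P(x+th)]\le\eta\le 1/10$. Then $P$ is $2\eta$-close to a polynomial of total degree at most $D$.*

**Many tables.** Add coordinates $h\in\mathbb F^{d_0}$. For each $P\in\mathcal P_0$ and each $t\in\mathbb F\setminus\{0\}$, add a table $P_t$ that depends only on $x+th$, and let $P_0=P$. The circuit checks that $t\mapsto P_t(x+th)$ has degree at most $\Delta$. The honest tables $P_t=P$ always pass.

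Suppose the rejected fraction is $\eta\le\theta/10$. Except with probability $1/q$, a random line in $\mathbb F^{1+d_0}$ is a uniformly random line of the form $\{(t,x+th)\}$. So $(t,y)\mapsto P_t(y)$ is $2(\eta+1/q)$-close to a polynomial of degree at most $\Delta$.

For all but a $5\eta+4/q\le\theta$ fraction of the pairs $(x,h)$, the pair is accepted and the two functions agree on at least half of its line. They then agree on the whole line, including at $t=0$. This gives (3), using polynomial weight and dimension.

**Few tables.** Here we repeatedly halve the number of variables, in the spirit of [5]. Put $x^0=x$, and add blocks of coordinates $x^j\in\mathbb F^{2^{L-j}}$ for $1\le j\le L$. We define lists $\mathcal P_j$ of functions that depend only on $x^0,\dots,x^j$.

Split $x^j=(a,b)$ into halves, and write $u=x^{j+1}$. For each $P\in\mathcal P_j$, the list $\mathcal P_{j+1}$ contains a function $P'$ that ignores $a$, a function $P''$ that ignores $b$, and functions $J_i',J_i''$. The circuit checks that
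$$P'+P=\sum_i(u_i+a_i)J'_i,\qquad P''+P=\sum_i(u_i+b_i)J''_i.\tag{4}$$
One last table, which ignores $x^L$, holds the coefficients of a univariate polynomial of degree at most $\Delta$ for each $P\in\mathcal P_L$. The circuit checks that its value at $x^L$ is $P$.

Each level needs only three tables: one for all the $P'$, one for all the $P''$, and one for the $J$'s. So there are $O(\log m)$ tables, and the weight is $m^{O(\log m)}$. The honest $P'$ and $P''$ are obtained from $P$ by substituting $u$ for $a$ and for $b$, respectively, and the honest $J$'s by division. All have degree at most $\Delta$ in $u$, so every check passes.

For soundness, set
$$\Delta_j=2^{L-j}\Delta,\qquad \nu=\frac{\theta}{2(\Delta_0+2)^2},\qquad \gamma_j=\theta\nu^{L-j}.$$
We claim that, if $x^0,\dots,x^{j-1}$ are fixed so that the conditional rejection probability is at most $\gamma_j$, then each $P\in\mathcal P_j$ is $\theta$-close to a polynomial in $x^j$ of degree at most $\Delta_j$. This is clear for $j=L$, and we induct downward.

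Call $x^j=(a,b)$ *fine* if fixing it leaves rejection probability at most $\gamma_{j+1}$. All but a $\nu$ fraction of points are fine. At a fine point, replace the functions of $u$ in (4) by their nearby polynomials. Each equation still holds for more than half of all $u$, so it holds identically.

Substituting $u=a$ in the first equation gives $P(a,b)=\tilde P'_b(a)$. Here $\tilde P'_b$ is the polynomial near $P'$, and it does not depend on $a$ because $P'$ does not. Likewise $P(a,b)=\tilde P''_a(b)$.

Now choose a random line $(a+ta',b+tb')$ and distinct random $t_0,\dots,t_{\Delta_j+1}\in\mathbb F$. With probability at least $1-\theta/2$, all of the grid points $(a+t_ia',b+t_{i'}b')$ are fine. In that case $P$ has degree at most $\Delta_{j+1}$ on each row and column of the grid, and hence degree at most $\Delta_j$ on its diagonal. So interpolation at $t_1,\dots,t_{\Delta_j+1}$ predicts the value at $t_0$. Taking the best interpolant for each line and applying Theorem 1.1 proves the claim.

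The case $j=0$ is (3). So unsatisfiable formulas give gap at least $\gamma_0=m^{-O(\log m)}$.

### 1.2 Doubling the Gap

As in Dinur's proof of the PCP theorem [9], we amplify by repeated doubling. In our setting a doubling costs just eight more tables.

Given a system on $\Gamma$, form one on $\Gamma^8$, with points $(x^1,\dots,x^8)$. Replace $g_i$ by a table with eight components that ignores $H_i^8$. Add tables $F^1,\dots,F^8$, where $F^c$ depends only on $x^c$ and holds one entry $F^c_i$ for each old table. The new circuit checks, for all $c$ and $i$, that $\Phi$ accepts $x^c$ with the entries $F^c$, and that $F_i^c$ is the $c$-th component of $g_i$. Gap zero is preserved, and the weight and dimension grow by constant factors.

Fix a new strategy. Let $Z^c$ be the set of $a\in\Gamma$ for which $\Pr[\text{accept}\mid x^c=a]>1/2$. Any two points $a,a'\in Z^c$ are both accepted under some common setting of the other seven blocks. If $a+a'\in H_i$, this forces $F_i^c(a)=F_i^c(a')$. Hence the restriction of $F^c$ to $Z^c$ extends to an old strategy under which all of $Z^c$ is accepted.

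Let $\gamma$ be the smaller of the old gap and $1/14$. The eight events $x^c\notin Z^c$ are independent, and each has probability at least $\gamma$. Thin them with independent coins so that each has probability exactly $\gamma$. Conditioned on any one of them, the circuit rejects with probability at least $1/2$. By inclusion–exclusion, the new gap is at least
$$4\gamma-28\gamma^2\ge2\gamma.$$

After $O(\log^2m)$ doublings, the few-tables system has gap zero or at least $1/7$. It has $O(\log^2 m)$ tables, and weight and dimension $m^{O(\log m)}$.

### 1.3 Hiding the Coordinates

We need three conventions.

- To ***require*** that an expression ignore $H$ is to add a table that ignores $H$ and check that it equals the expression.
- We write $\partial_ag(x)=g(x+a)+g(x)$.
- When an $\eta$ fraction of points are rejected, $g\approx g'$ means that $g=g'$ outside an $O(\eta)$ fraction of points. The implied constant is absolute and $\eta$ is sufficiently small, so constants related by $\approx$ are equal.

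If $g\approx g'$ and the two depend on disjoint sets of coordinates, then both are $\approx$ the same constant. To see this, fix the coordinates of $g'$ in the best way. We will use this observation as a form of linearity test [6].

Take a system with all coordinates public, and pass to the space $\Gamma^2$, with points $(x,x')$. Only the bit $x_1$ will be public. The old tables now also ignore $x'$. Add tables $X(x)$ and $X'(x')$ with values in $\Gamma$, and run $\Phi$ on $X$ in place of $x$. Let $\sigma$ be the cyclic shift of the coordinates of $\Gamma$. Require that

- $X+X'$ ignore $\{(a,a):a\in\Gamma\}$;
- $\sigma X+X'$ ignore $\{(a,\sigma a):a\in\Gamma\}$;
- $X+x_1e_1$ ignore the shift $(e_1,0)$.

The tables $X=x$ and $X'=x'$ pass, so gap zero is preserved.

Conversely, the first requirement gives constants $M(a)$ with $\partial_aX\approx M(a)\approx\partial_aX'$. Composing two shifts shows that $M$ is additive. The other requirements give $M(\sigma a)=\sigma M(a)$ and $M(e_1)=e_1$, so $M$ is the identity. Averaging over $a$, we find that $X\approx x+c$ for some constant $c$.

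The old system therefore rejects only an $O(\eta)$ fraction of points under the strategy $g_i(x+c)$. So a constant gap remains constant, at the price of five more tables.

### 1.4 Shrinking the Entries to One Bit

Now take a system with $k$ tables, one public bit $\xi$, and gap zero or $\Omega(1)$. We reduce its weight to $O(k)$. As in [3], we use the Hadamard code of the circuit's computation, but all of the products must be checked using a constant number of subspaces.

Describe the computation by a vector $u\in\mathbb F_2^N$. It contains $u_1=1$, $u_2=\xi$, the entry of table $i$ on a block of coordinates $I_i$, and the gate values. An AND gate $c=ab$ is equivalent to $a(b+c)=(1+a)c=0$. So acceptance is expressed by homogeneous linear equations together with equations $a_sb_s=0$, where $a_s$ and $b_s$ are linear forms in $u$.

We include in $u$ two more blocks, $I_\alpha$ and $I_\beta$. Each is a disjoint union of cycles $\mathbb Z_{p_s}$, one for each product equation, where $p_s$ is the $s$-th odd prime. Further linear equations say that cycle $s$ holds $(a_s,a_s,0,\dots,0)$ in $I_\alpha$ and $(b_s,b_s,0,\dots,0)$ in $I_\beta$. Let $V$ be the solution space of all the homogeneous linear equations. Let $\sigma$ now rotate every cycle by one step.

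The new space has points $(x,y,z)\in\Gamma\times\mathbb F_2^N\times\mathbb F_2^N$, with $\xi,y_1,y_2$ public. All tables are one bit wide. Tables $U,Y$ ignore $z$, and tables $U',Y'$ ignore $y$. For $i\in\{1,\dots,k,\alpha,\beta\}$, a table $U_i$ depends only on $x$ and on the restriction $y|_{I_i}$. For $i\le k$ it also ignores $H_i$. We require the following, where all shifts act on $(y,z)$.

1. $U+U'$ ignores all shifts $(a,a)$.
2. $U$ ignores $V^\perp\times0$. Also, $U+y_1$ ignores $(e_1,0)$, and $U+\xi y_2$ ignores $(e_2,0)$.
3. $U+U_i$ ignores $(a,0)$ for all $a$ supported on $I_i$.
4. $Y+Y'$ is the sum of two further tables. One ignores $(a,\sigma a)$ for all $a$ supported on $I_\alpha$. The other ignores $(b,\sigma b)$ for all $b$ supported on $I_\beta$.
5. The same holds for $Y+Y'+U_\alpha U_\beta$, with $\sigma$ replaced by the identity.

This system has weight $O(k)$.

*Completeness.* For each $x$, let $u$ describe the accepting computation. Put $U=\langle u,y\rangle$, $U'=\langle u,z\rangle$ and $U_i=\langle u,y|_{I_i}\rangle$. These satisfy requirements 1–3.

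The products $u_iu_j$ sum to zero over every orbit of $\sigma$ on $I_\alpha\times I_\beta$. Indeed, for two cycles of the same length, every product vanishes. For two cycles of different prime lengths there is a single orbit, and its sum is a product of two zero sums. By solving along each orbit, we obtain a bilinear form $\Psi$ on $\mathbb F_2^{I_\alpha}\times\mathbb F_2^{I_\beta}$ such that
$$\Psi(a,b)+\Psi(\sigma a,\sigma b)=\langle u,a\rangle\langle u,b\rangle.\tag{5}$$
Put $Y=\Psi(\sigma y|_{I_\alpha},\sigma y|_{I_\beta})$ and $Y'=\Psi(z|_{I_\alpha},z|_{I_\beta})$. Requirements 4 and 5 follow from (5) and the identity
$$\Psi(a,b)+\Psi(a',b')=\Psi(a+a',b')+\Psi(a,b+b').$$

*Soundness.* Define bit $j\in I_i$ of $g_i(x)$ to be the majority value of $\partial_{e_j}U_i(x,\cdot)$, with ties going to $0$. Then $g_i$ ignores $H_i$. Fix an $x$ whose conditional rejection probability $\eta$ is below a small absolute constant. It suffices to show that the old system accepts $x$.

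Requirement 1 gives, as in Section 1.3, a vector $u$ with $\partial_aU\approx\langle u,a\rangle$ for every $a$. Requirement 2 gives $u\in V$, $u_1=1$ and $u_2=\xi$. Requirement 3 gives $\partial_aU_i\approx\langle u,a\rangle$ for $a$ supported on $I_i$, so $u|_{I_i}=g_i(x)$ for $i\le k$.

Let $a$ and $b$ be supported on $I_\alpha$ and $I_\beta$. Differentiating requirement 4 along $(a,\sigma a)$ and $(b,\sigma b)$ gives
$$\partial_a\partial_bY\approx\partial_{\sigma a}\partial_{\sigma b}Y'.$$
The two sides depend on disjoint coordinates, so both are $\approx$ a constant, which we name $\Psi(\sigma a,\sigma b)$. Differentiating requirement 5 along $(a,a)$ and $(b,b)$ now gives exactly (5).

Sum (5) over the pairs of basis vectors at positions $(j,j+1)$ of the two cycles of length $p_s$. The left side cancels, and the right side is $a_sb_s$. Thus every product equation holds, and $x$ is accepted.

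We apply this construction to the system from Section 1.3. We can also apply it to any NP verifier, viewed as a system with one table that holds the witness. Together with the many-tables system, this establishes the following theorem.

**Theorem 1.2.** *In each case below, a string of length $m$ can be turned, in time polynomial in $m$, $k$ and $d$, into a system of dimension $d$ and weight at most $k$. The gap is zero for members of the language and at least $1/k$ for non-members.*

*(a) For languages in NP: $k=O(1)$ and $d=m^{O(1)}$.*

*(b) For languages in NEXP: $k=O(\log^2m)$ and $d=m^{O(\log m)}$.*

*(c) For languages in NEXP: $k=m^{O(1)}$ and $d=m^{O(1)}$.*

## 2. A Game Played on Tiles

In this section we turn a system from Theorem 1.2 into a game in which every translate of the honest solution also wins. We represent functions by their graphs and constraints by tiles, an idea that we take from Greenfeld and Tao [16]. Starting from graph coloring, in order to have many symmetric solutions, is borrowed from [12].

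**From circuits to colors.** Apply the standard reduction to 3-coloring [14] to $\Phi$, and add a vertex adjacent to all the others. The resulting graph has $O(k)$ vertices and edges. It contains a 4-clique, two of whose vertices are named True and False, and a vertex for each input bit of $\Phi$. A coloring of the clique and the inputs extends to a proper 4-coloring exactly when the clique is properly colored, each input has the color of True or False, and $\Phi$ accepts.

Give each vertex $i$ a subspace $H_i$, as follows. Clique vertices get $\Gamma$. A bit of a table gets that table's subspace. The vertex for a public coordinate $j$ gets $\{x:x_j=0\}$. All other vertices get $0$.

If the gap is zero, then there are functions $\chi_i:\Gamma\to\mathbb F_4$, with $\chi_i$ ignoring $H_i$, that give a proper coloring at every $x$. We may color False with $0$ and True with $1$.

**The group.** An element $w$ of the group $W$ consists of a value $w_i\in\mathbb F_4$ for each vertex $i$, and two values $a_j,c_j\in\mathbb Z_4$ for each public coordinate $j$. Let
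$$G=\Gamma\times\mathbb F_4\times W,$$
with points $(x,y,w)$. We call $(x,y)$ a ***site***.

Fix an additive map $y\mapsto\bar y$ from $\mathbb F_4$ to $\mathbb F_2$ with $\bar1=1$. Let $[\,\cdot\,]$ lift bits to $\{0,1\}\subseteq\mathbb Z_4$. When the gap is zero, the ***honest set*** $T^*\subseteq G$ has one point over each site, given by
$$w_i=y\,\chi_i(x),\qquad a_j=[\bar y],\qquad c_j=[x_j+\bar y].$$

A ***rule*** is a homomorphism $\lambda$ on $G$ together with a subgroup $H$ of sites. Each vertex $i$ has the rule $(w_i,H_i\times0)$. A public coordinate $j$, with vertex $i$, has four more rules:

| $\lambda$ | generator of $H$ | value on $T^*$ |
|---|---|---|
| $a_j$ | $(e_j,0)$ | $[\bar y]$ |
| $c_j$ | $(e_j,1)$ | $[x_j+\bar y]$ |
| $c_j+\bar y \bmod 2$ | $(0,1)$ | $x_j$ |
| $c_j-a_j+2\bar w_i \bmod 4$ | $(0,1)$ | $[x_j]$ |

For every rule, the value of $\lambda$ on $T^*$ is unchanged when the site is shifted by $H$.

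Each edge $e=ii'$ has a subgroup $A_e=\{(0,y,w):w_i=w_{i'}\}$, of order $|W|$. Since $\chi_i(x)\neq\chi_{i'}(x)$, the honest set meets each coset of $A_e$ exactly once.

**The game.** The referee picks a rule or an edge uniformly at random. Alice receives a set $Q\subseteq G$. Bob receives a question $v$, which determines a function $\pi_v$ on $G$.

- **For a rule $(\lambda,H)$,** pick a random site $p$. Alice gets the coset of $W$ over $p$. Bob gets the rule and the coset $p+H$, and $\pi_v=\lambda$.
- **For an edge $e$,** pick a random coset $D$ of $W\cap A_e$. Alice gets $D+W$ or $D+A_e$, with equal probability. Bob gets $e$ and $D$, and $\pi_v$ is the indicator function of $D$.

Alice names a point of $Q$, and the players win if Bob names its image under $\pi_v$. The sets $Q_b=Q\cap\pi_v^{-1}(b)$ are the ***blocks*** of $Q$. Their sizes depend only on $v$ and $b$, since each $\lambda$ maps $W$ onto its range and $D$ is always a quarter of $Q$.

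Every translate of $T^*$ meets each $Q$ exactly once, and the index of the block that it meets depends only on $v$. For a rule, this holds because $\lambda$ is a homomorphism. For an edge, the index records whether the translate meets $D$.

**Cheating is hard.** Fix strategies that lose with probability $\eta$. All points of Alice's question share one coordinate $x\in\Gamma$, which is uniformly distributed. Call $x$ *perfect* if every round with this coordinate is won. Given $x$, each possible round has probability $\Omega(1/k)$, so only an $O(k\eta)$ fraction of the $x$'s are imperfect. Suppose this fraction is below $1/2$.

For the rule of vertex $i$, let $\chi_i(x)$ be the difference between Bob's answers for the sites $(x,1)$ and $(x,0)$. Then $\chi_i$ ignores $H_i$.

At a perfect $x$, this coloring is proper. Indeed, suppose that $\chi_i(x)=\chi_{i'}(x)$ for an edge $e=ii'$. Then Alice's points over $(x,0)$ and $(x,1)$ lie in a single coset $Q$ of $A_e$, but in different cosets $D_0,D_1$ of $W\cap A_e$. Bob must answer $1$ on both $D_0$ and $D_1$. So Alice's answer on $Q$ lies in both, a contradiction.

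Next consider a public coordinate $j$, with vertex $i$. Choose $x$ so that both $x$ and $x+e_j$ are perfect. Let $c(x)$ be the $c_j$-coordinate of Alice's point over $(x,1)$ minus that of her point over $(x,0)$. The third rule in the table says that $c(x)$ is odd. The second then gives
$$c(x+e_j)=-c(x)=c(x)+2\pmod 4.$$
The first and fourth say that $c+2\bar\chi_i$ has the same value at $x$ and $x+e_j$. Hence $\chi_i(x)\ne\chi_i(x+e_j)$.

Now read each input vertex as $1$ if it has the color of True, and as $0$ otherwise. The vertex for a public coordinate $j$ depends only on $x_j$ and takes both values, so it reads as $x_j+s_j$ for a constant $s_j$. Translating by the vector of these constants gives a strategy for the system that rejects only an $O(k\eta)$ fraction of points. We have proved the following.

**Theorem 2.1.** *If the system has gap zero, then there is a set $T^*\subseteq G$ of density $1/|W|$ with the following property: for each translate of $T^*$ and each $v$, there is a $b$ such that the translate meets $Q_b$ for every $Q$ that can be paired with $v$. If the gap is at least $1/k$, then the players win with probability at most $1-\Omega(1/k^2)$.*

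## 3. A Randomized Algorithm for Building Cars

Fix $\varepsilon\le1/10$, and allow implied constants to depend on it. We will build a car with cost at most $1+\varepsilon$ or at least $(1-8\varepsilon)\ln n$, according to the gap of the system.

Our game is a *projection game*: given the questions, Alice's answer determines the only winning answer for Bob. So we can use the following form of Raz's parallel repetition theorem [22].

**Theorem 3.1 (Rao [21]).** *There is an absolute constant $c_0>0$ such that, if a projection game can be won with probability at most $1-\gamma$, then $t$ independent copies played in parallel can all be won with probability at most $e^{-c_0\gamma^2t}$.*

### 3.1 The Construction

Assume $d\ge2$, and set
$$R=\lceil1/\varepsilon\rceil+1,\qquad\delta=\varepsilon^3/8,\qquad\Lambda=c\,(k\log_2 d)^6,$$
where $c$ is a large constant chosen below. Repeat the game $t=O(k^4\log\Lambda)$ times, so that a gap of at least $1/k$ gives winning probability at most $\delta/(R\Lambda)^2$. From now on, $Q$, $v$ and $b$ refer to the repeated game. Thus $Q\subseteq G^t$ has $r=|W|^t$ points, and the product $(T^*)^t$ has the property in Theorem 2.1.

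**Laying the group along the track.** Write $G^t$ as a product of $N=O(t(d+k))$ cyclic groups of order $2$ or $4$, by splitting each factor $\Gamma$, $\mathbb F_4$ and $W$. Let $B=4\lceil Nr/\varepsilon\rceil$. Identify each element of $G^t$ with the integer whose $N$ base-$B$ digits are its coordinates. Questions and blocks are now sets of integers.

**Bundles and mixes.** A random ***bundle*** consists of a question $v$ for Bob and questions $Q^1,\dots,Q^R$ for Alice, drawn independently given $v$. A random ***mix*** of the bundle is
$$M=\bigcup_bQ_b^{\,j(b)},$$
where the indices $j(b)\in\{1,\dots,R\}$ are independent and uniform. This is a version of Feige's partition systems [11]. Blocks with different $b$ are disjoint, and their sizes do not depend on $j$. So every mix has exactly $r$ points.

Let $o_j$ be the integer formed by the $\Gamma^t$-digits of $Q^j$, which all of its points share. The ***type*** of a bundle is the list of the sets $Q^j_b-o_j$. Once $x$ is forgotten, the original game has only $O(k)$ different partitioned questions. So there are at most $J=O(k)^{tR}$ types.

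**The car.** Put $\zeta=\delta/(JR^2\Lambda^2)$. With a large constant $c_1=c_1(\varepsilon)$, set
$$S=\lceil c_1\zeta^{-2}\ln(B^N/\zeta)\rceil,\qquad K=c_1(SRr)^{\lceil4/\varepsilon\rceil}.$$
Sample $S$ independent bundles. Then draw $M_0,\dots,M_{K-1}$ independently, each a random mix of a random one of the sampled bundles. The car is
$$C=\bigcup_{h=0}^{K-1}\,(h+K\cdot M_h),$$
shifted by one foot if we want positive positions. It has $n=Kr$ wheels.

Our choices give $\ln n=O(k^5\log\Lambda+\log d)$, with an implied constant that does not depend on $c$. So for large enough $c$,
$$\Lambda\ge(R\ln n)/\delta,\qquad\text{and also}\qquad\ln n\le(1+\varepsilon)\ln K.\tag{6}$$

### 3.2 A Nearly Perfect Track

Suppose the gap is zero. For an integer $z$, let $\rho(z)\in G^t$ consist of the $N$ digits of $z\bmod B^N$, each reduced modulo the order of its group. Put $z$ in $T_0$ if $\rho(z)\in(T^*)^t$, or if one of these $N$ digits is at most $2$. The density of $T_0$ is at most
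$$\frac1r+\frac{3N}B\le\frac{1+\varepsilon}r.$$

For any integer $z$ and any mix $M$, Theorem 2.1 gives a point $g\in M$ with $\rho(z)+g\in(T^*)^t$. If adding the integers $z$ and $g$ causes no carry, then $\rho(z+g)=\rho(z)+g$. Otherwise, the lowest position that produces a carry ends up with a digit of at most $2$. In both cases $z+g\in T_0$.

For any offset $a$, there is an $h\in\{0,\dots,K-1\}$ with $a+h=Kz$ for some integer $z$. Then $C+a$ contains $K\cdot(z+M_h)$, which meets $K\cdot T_0$. So $K\cdot T_0$ supports the car, and $\kappa(C)\le1+\varepsilon$ whatever the random choices were.

### 3.3 A Few Bundles Are Enough for Every Track

From now on, suppose the gap is at least $1/k$. Say that $U\subseteq\mathbb Z$ ***collides*** with a bundle if it meets both $Q_b^j$ and $Q_b^{j'}$ for some $b$ and some $j\ne j'$. We want sparse tracks to collide with few of the sampled bundles. There are too many tracks for a union bound, so we take a union bound over Fourier frequencies, as one does for random Cayley graphs [2].

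Let $T$ be periodic, and let $z$ be uniform modulo its period. Define
$$F_{j,b}(z)=\begin{cases}|(T-z)\cap Q^j_b|&\text{if }|(T-z)\cap Q^j|\le\Lambda,\\0&\text{otherwise.}\end{cases}$$
The ***score*** of the bundle is $\sum_{j\ne j'}\sum_b\mathbb E_z[F_{j,b}(z)F_{j',b}(z)]$. By Markov's inequality,
$$\Pr_z[T-z\text{ collides with the bundle}]\le \frac{Rr\cdot\mathrm{dens}(T)}{\Lambda}+\text{score}.$$

The expected score of a random bundle is at most $\delta$. To see this, fix $z$ and play the game as follows. Alice names a random point of $(T-z)\cap Q$, if there is one. Bob samples his own $Q'$ given $v$, picks a point in the same way, and names its block. They win with probability at least $\Lambda^{-2}\,\mathbb E\sum_bF_{1,b}(z)F_{2,b}(z)$, and this can be no more than $\delta/(R\Lambda)^2$.

Now observe that $F_{j,b}(z)=F^\circ_{j,b}(z+o_j)$, where $F^\circ_{j,b}$ depends only on $T$ and the type of the bundle. Expanding in Fourier series gives
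$$\sum_b\mathbb E_z[F_{j,b}F_{j',b}]=\sum_\omega\Big(\sum_b\widehat{F^\circ_{j,b}}(\omega)\,\overline{\widehat{F^\circ_{j',b}}(\omega)}\Big)e^{2\pi i\omega(o_j-o_{j'})}.$$
We have $\sum_bF_{j,b}(z)^2\le\Lambda^2$ for every $z$. So by Cauchy–Schwarz and Parseval, the coefficients in parentheses have total absolute value at most $\Lambda^2$.

Thus, as a function of the bundle, the score is a linear combination of the functions
$$\mathbf 1[\text{the bundle has a given type}]\cdot e^{2\pi i\omega(o_j-o_{j'})},\qquad\omega\in[0,1],\tag{7}$$
with coefficients of total absolute value at most $JR^2\Lambda^2=\delta/\zeta$.

The functions (7) do not depend on $T$, and they are $2\pi B^N$-Lipschitz in $\omega$. Apply Hoeffding's inequality for each type, each pair $j,j'$, and each of $O(B^N/\zeta)$ evenly spaced frequencies. By our choice of $S$, with probability at least $9/10$ every function (7) has sample mean within $\zeta$ of its expectation. In that case the average score of the sampled bundles is at most $2\delta$, for every $T$ at once. This proves the following.

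**Lemma 3.2.** *With probability at least $9/10$, the sampled bundles have the following property. For every periodic $T$, a random translate of $T$ collides with a random sampled bundle with probability at most $Rr\cdot\mathrm{dens}(T)/\Lambda+2\delta$.*

### 3.4 The Car Falls Through

Fix bundles as in Lemma 3.2. Let $P$ be the union of their sets $Q^j$, so that $|P|\le SRr$. Let $M$ be a random mix of a random sampled bundle, and put $\mu(U)=\mathbb E|M\cap U|$. Then $\mu(P)=r$, and each point of $P$ has measure at least $1/(SR)$.

Call $U\subseteq P$ ***scattered*** if it collides with at most an $\varepsilon^2$ fraction of the sampled bundles. Subsets of scattered sets are scattered. We claim that scattered pillars are hardly better than random ones:
$$\Pr[M\cap U=\emptyset]\ge e^{-(1+4\varepsilon)\mu(U)}\qquad\text{for every scattered }U.\tag{8}$$

If $\mu(U)\le\varepsilon$, this follows from the bound $1-\mu(U)$. Otherwise, consider a bundle with which $U$ does not collide, and let $\mu'$ be the expectation of $|M\cap U|$ given this bundle. The set $U$ meets at most $R\mu'$ blocks, and their indices $b$ are distinct. So the mix misses $U$ with probability at least $(1-1/R)^{R\mu'}\ge e^{-(1+\varepsilon)\mu'}$. Jensen's inequality over these bundles gives
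$$\Pr[M\cap U=\emptyset]\ge(1-\varepsilon^2)\exp\Big(-\frac{1+\varepsilon}{1-\varepsilon^2}\,\mu(U)\Big)\ge e^{-2\varepsilon^2-(1+2\varepsilon)\mu(U)}.$$
Since $\mu(U)>\varepsilon$, this implies (8).

**A union bound over patterns.** The next step adapts the probabilistic lower bounds of [20, 7, 17], with random mixes in place of random wheels.

Let $K'=K+\lfloor\varepsilon K\rfloor$. A ***pattern*** is a sequence $U_0,\dots,U_{K'-1}$ of scattered sets with
$$\sum_i\mu(U_i)\le(1-5\varepsilon)\ln K.$$
The car ***falls through*** the pattern at a shift $s\in\{0,\dots,\lfloor\varepsilon K\rfloor\}$ if $M_h\cap U_{h+s}=\emptyset$ for all $h$. By (8), this happens with probability at least $K^{-(1-\varepsilon)}$ for each $s$.

A pattern has at most $s_0=SR\ln K$ points in total, so there are at most $(2K|P|+1)^{s_0}$ patterns. Fix one, and let $I=\{i:U_i\neq\emptyset\}$. The event for shift $s$ depends only on the mixes $M_h$ with $h\in I-s$. Since $|I-I|\le s_0^2$, we can greedily choose at least $\varepsilon K/s_0^2$ shifts whose sets $I-s$ are disjoint. Their events are independent.

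So the probability that some pattern holds the car up at every shift is at most
$$(2K|P|+1)^{s_0}\exp\big(-\varepsilon K^{\varepsilon}/s_0^2\big)\le\frac1{10}.$$
The inequality holds because $SRr\le K^{\varepsilon/4}$ and $K\ge c_1$ is large. Assume from now on that the car falls through every pattern at some shift.

**Every sparse track contains a pattern.** Let $T$ be periodic, with density $\tau\le(1-8\varepsilon)(\ln n)/n$. Choose $a$ uniformly modulo $K$ times the period, and set
$$U_i=\{p\in P:a+i+Kp\in T\}\qquad(0\le i<K').$$
The expectation of $\sum_i\mu(U_i)$ is $K'r\tau\le(1+\varepsilon)n\tau$. By Markov's inequality and (6), with probability at least $\varepsilon/(1+\varepsilon)>\varepsilon/2$ we have
$$\sum_i\mu(U_i)\le(1+\varepsilon)^3(1-8\varepsilon)\ln K\le(1-5\varepsilon)\ln K.$$

Next write $a=a_0+Kz$ with $0\le a_0<K$. The union $U=\bigcup_iU_i$ equals $P\cap(T_{a_0}-z)$, where
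$$T_{a_0}=\{z':a_0+i+Kz'\in T\text{ for some }0\le i<K'\}.$$
Averaged over $a_0$, the density of $T_{a_0}$ is at most $K'\tau\le(2\ln n)/r$. By Lemma 3.2 and (6), $U$ collides with a random sampled bundle with probability at most $4\delta=\varepsilon^3/2$. So $U$, and with it every $U_i$, is scattered except with probability at most $\varepsilon/2$.

Some choice of $a$ therefore gives a pattern. The car falls through this pattern at some shift $s$, which says exactly that $(C+a+s)\cap T=\emptyset$. So $T$ does not support the car, and we have established the following theorem.

**Theorem 3.3.** *Given a system of dimension $d\ge2$ and weight at most $k$, one can build a random car of length $2^{(kd)^{O(1)}}$ in time $(2k\log d)^{O(k^5)}d^{O(1)}$. If the gap is zero, then $\kappa(C)\le1+\varepsilon$ always. If the gap is at least $1/k$, then $\kappa(C)\ge(1-8\varepsilon)\ln n$ with probability at least $4/5$.*

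The Main Theorem follows by rescaling $\varepsilon$ and applying this to the three cases of Theorem 1.2. The slack between $4/5$ and $3/4$ lets us make the random choices with fair coins.

## 4. Three Lower Bounds for Building Track

An algorithm that approximates $\tau(C)$ within a factor of $(1-3\varepsilon)\ln n$ can tell cheap cars from expensive ones. So each part of the Main Theorem rules out one kind of approximation algorithm.

**Randomized algorithms.** By part (a), a randomized polynomial-time algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$. An unconditional bound here would separate BPP from NEXP.

**Deterministic algorithms.** Here no assumption is needed, because the reduction has one-sided error. Let $\mathcal L$ be the set of descriptions of nondeterministic machines, with padding allowed, that accept their own $m$-bit description within $4^m$ steps. Then $\mathcal L\in\mathrm{NEXP}$. No nondeterministic machine recognizes the complement of $\mathcal L$ in time $O(2^m)$, since it would err on a long description of itself.

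Suppose a deterministic algorithm tells cheap from expensive in time $2^{2^{(\log s)^c}}$ on $s$-bit inputs. Given a string, guess the coins for the reduction in part (b), run the algorithm on the resulting car for its allotted time, and accept if it answers "expensive".

A member of $\mathcal L$ is never accepted, and a non-member is accepted for some guess. Since $\log s\le(\log m)^{O(1)}$, this takes time $2^{m^{o(1)}}$ once $c$ is small enough. That is a contradiction.

**Algorithms with time to walk the track.** The algorithms in [17] take time $O(n\ell)$, which can be exponential in the description of the car. Suppose that some algorithm running in time $\ell^{O(1)}$ builds tracks with at most $(1-\varepsilon)\ln n\cdot\mathrm{OPT}(C,\ell)$ pillars.

Apply part (c) with $\varepsilon/4$ in place of $\varepsilon$, and take $\ell=\lceil4f/\varepsilon\rceil=2^{m^{O(1)}}$. By (1), the algorithm uses at most $(1-\varepsilon)(1+\varepsilon/4)\,\ell(\ln n)/n$ pillars for a cheap car. Every track for an expensive car has at least $(1-\varepsilon/4)^2\,\ell(\ln n)/n$ pillars, which is more. Counting pillars therefore decides any language in NEXP in bounded-error randomized exponential time, that is, in BPEXP.

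We collect these conclusions in a final theorem.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$, and consider algorithms that achieve approximation ratio $(1-\varepsilon)\ln n$ for all large $n$.*

1. *No randomized polynomial-time algorithm does so for $\tau(C)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *For some $c>0$, no deterministic algorithm does so for $\tau(C)$ in time $2^{2^{(\log s)^c}}$ on $s$-bit inputs. In particular, none does so in polynomial or quasipolynomial time.*
3. *No algorithm, even a randomized one, builds tracks with this ratio in time $\ell^{O(1)}$, unless $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$.*

When $\ell\gg f$, random track with repairs achieves ratio $(1+o(1))\ln n$, so all three bounds are tight. We do not know whether the reductions can be made deterministic, whether part (b) can run in polynomial time, or whether the gap persists for cars whose length is polynomial in $n$.
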